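# The Exact Approximation Ratio of Charikar–Li Rounding for the k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the dependent LP-rounding algorithm of Charikar and Li for k-median can be pushed. Its authors proved a ratio of 3.25, and asked whether a sharper analysis or better parameters could bring it below 3. We show that its worst-case ratio is exactly
$$\rho^*=1+5.1e^{-1}+0.45e^{-1.3}=2.99882\ldots$$

The algorithm has a filtering parameter $\alpha$ and a bundling parameter $\gamma$, originally 4 and 1.5. For all $\alpha\ge4$ and $\gamma\ge1$, we construct instances with a unique LP optimum on which the ratio approaches $\rho^*$ or more. In the version that opens exactly k facilities, the worst case is also over the order of the final dependent rounding, which the algorithm leaves unspecified. For $\alpha=4$ and $4/3\le\gamma\le\infty$, we prove the matching upper bound for every client, provided the fractional solution assigns clients to their nearest facilities. Thus the algorithm does beat 3, but no choice of $\alpha\ge 4$ and $\gamma\ge 1$ beats it by as much as 0.0012.

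## 1 Introduction

In this paper, we give a tight analysis of the rounding algorithm of Charikar and Li [7]. An instance of k-median consists of facilities $\mathcal F$, clients $\mathcal C$, a metric $d$ on $\mathcal F\cup\mathcal C$ and an integer $k$. We seek a set $S$ of $k$ facilities minimizing $\sum_{j\in\mathcal C}d(j,S)$. The standard relaxation is

$$\text{LP(1)}\qquad \min\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad \sum_i x_{i,j}=1,\quad 0\le x_{i,j}\le y_i\le1,\quad \sum_i y_i\le k.$$

LP rounding gave the first constant approximation [6], and local search gave $3+\epsilon$ [2]. Archer et al. [1] bounded the integrality gap of LP(1) by 3. Later methods achieved $1+\sqrt3+\epsilon$ [12], then $2+\epsilon$ [9, 3], and then ratios below 2 (see [4]). A recent preprint [13] claims $1+2/e+\epsilon$, which matches the hardness bound of [11].

The algorithm of [7] remains in use because of the distribution it produces. It opens exactly $k$ facilities, opens each facility $i$ with probability $y_i$, has negative correlation, and bounds the expected cost of each client separately. It is a subroutine for ordered k-median [5] and for median problems with knapsack constraints [10], and it inspired one of the two roundings in [4].

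Charikar and Li remarked that their bound of 3.25 is not tight. They suggested that the true ratio might be below 3 and that tuning the parameters might lower it further. In particular, they expected $\gamma=\infty$ to be the best choice, but were unable to analyze it [7, Section 1.1 and footnote 1]. To our knowledge, the ratio was only known to lie between 2 and 3.25.

### 1.1 Our results

Our first result limits what any choice of parameters can achieve.

**Theorem 1.** *There is a strictly increasing function $\rho$ on $[4,\infty)$ with $\rho(4)=\rho^*$ for which the following holds. For all $\alpha\ge4$, $\gamma\in[1,\infty]$ and $\delta>0$, there is an instance with a unique LP optimum on which the algorithm has expected cost at least $(\rho(\alpha)-\delta)\,\mathsf{OPT}$. This holds for independent sampling, and for the exact-$k$ version under a suitable order of dependent rounding.*

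The range $\alpha\ge4$, $\gamma\ge1$ ensures that bundles have volume at least $1/2$, as the sampling phase requires. Our second result shows that the example is a worst case.

**Theorem 2.** *Let $\alpha=4$ and $\gamma\in[4/3,\infty]$. Take a solution of LP(1) that assigns each client to its nearest fractional facilities, as every optimal solution does. In both versions of the algorithm, the expected connection cost of each client is at most $\rho^*$ times its fractional cost.*

So the original parameters are optimal, and $\gamma=\infty$ has the same ratio as $\gamma=1.5$. The distribution is unchanged, so $\rho^*$ replaces 3.25 wherever the per-client bound is used, including the two generalizations in [7, Section 3.2].

Our example grows out of the extremal configurations in [7, Appendix C]. Those are worst cases only for the analysis given there, which ignores some facilities. The upper bound uses the method of [8, 7] of trying sets of facilities in a fixed order. The new ingredient is to follow the facilities that a bundle loses to its neighbours. Each such facility either uses up the fractional cost of the nearest neighbour or reveals a second nearby bundle.

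## 2 The rounding algorithm

We recall the algorithm of [7]. After splitting facilities, we may assume $y_i>0$ and $x_{i,j}\in\{0,y_i\}$. Write $\operatorname{vol}(V)=\sum_{i\in V}y_i$, and let $B(j,r)$ be the set of facilities at distance less than $r$ from $j$. The set $\mathcal F_j=\{i:x_{i,j}>0\}$ has volume 1, and we assume that no facility outside it is closer to $j$ than a facility inside it. Let $d_{av}(j)=\sum_{i\in\mathcal F_j}y_id(i,j)$. Averages over facilities are weighted by $y$.

**Filtering phase.** Repeatedly take a remaining client $c$ of least $d_{av}$, call it a *center*, and delete every client $j$ with $d(c,j)\le\alpha\,d_{av}(j)$.

**Bundling phase.** Let $2R_c$ be the distance from center $c$ to the nearest other center ($\infty$ if there is none). Each facility $i$ is claimed by the nearest center $c$ with $i\in\mathcal F_c\cap B(c,\gamma R_c)$, if one exists. The facilities claimed by $c$ form the *bundle* $\mathcal U_c$.

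**Matching phase.** Repeatedly match the two closest unmatched centers.

**Sampling phase.** Consider a matched pair of bundles with volumes $v,v'$. Open only the first with probability $1-v'$, only the second with probability $1-v$, and both otherwise. Open an unmatched bundle or an unclaimed facility with probability equal to its volume. An open bundle opens one of its facilities, chosen in proportion to $y$. All these choices are independent.

This *independent sampling* opens $k$ facilities in expectation. The *exact-$k$ version* has one indicator for each matched pair (whether both bundles open), unmatched bundle and unclaimed facility. It generates the indicators by the pairwise dependent rounding of [14], in an unspecified order. By the proof of [7, Lemma 9], this does not increase the expected cost of any client. So we prove Theorem 2 for independent sampling only.

Call $i\in\mathcal U_c$ *outer* if $d(c,i)\ge R_c/2$.

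**Lemma 1.** *Every center $c$ with $R_c<\infty$ satisfies the following.*

1. *$d_{av}(c)\le R_c/2$. The set $\mathcal F_c\cap B(c,R_c)$ has volume at least $1/2$ and lies in $\mathcal U_c$.*
2. *$\sum_{i\in\mathcal U_c}y_i(1-d(c,i)/R_c)\ge1/2$. The average distance from $c$ to $\mathcal U_c$ is at most $R_c/2$, and remains so after deleting outer facilities.*
3. *$\mathcal F_c\subseteq B(c,3R_c)$.*
4. *A facility of $B(c,4R_c/3)$ that lies in another bundle is outer there.*

*Proof.* Distinct centers satisfy $d(c,c')>4\max\{d_{av}(c),d_{av}(c')\}$, and $c$ is the unique nearest center to each facility of $B(c,R_c)$. With Markov's inequality, this gives (1).

The sum in (2) is at least $1/2$ when taken over $\mathcal F_c$, and its terms outside $\mathcal U_c$ are nonpositive. The bound on the average follows since $\operatorname{vol}(\mathcal U_c)\le1$.

By (1), applied to $c$ and its nearest other center, $B(c,3R_c)$ has volume at least 1. This gives (3). For (4), $d(c,i)<\frac23d(c,c')$ implies $d(c',i)>\frac13d(c,c')\ge\frac23R_{c'}$. ∎

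A *block* is a bundle or a single unclaimed facility. A set $Y$ is *closed* if none of its facilities is open, and $p(Y)$ denotes the probability of this event.

**Lemma 2.** *Let $p(Y)>0$, let $U$ be a block, and let $z=\operatorname{vol}(Y\cap U)$. Given that $Y$ is closed, the facilities $i\in U\setminus Y$ open with probabilities proportional to $y_i$ and at least $y_i/(1-z)$. Consequently,*
$$p(Y)\le\prod_{U}\big(1-\operatorname{vol}(Y\cap U)\big),\qquad p(Y\cup V)\le e^{-\operatorname{vol}(V)}p(Y)\quad\text{if }V\cap Y=\emptyset.$$

*Proof.* Proportionality is clear, as is the case of an unmatched block. Let $U$ be matched with $U'$, and let $z'=\operatorname{vol}(Y\cap U')$. By independence we may assume $Y\subseteq U\cup U'$. Both bundles open with probability $v+v'-1\le vv'$. Hence $p(Y)\le(1-z)(1-z')$, while the probability that $i$ is open and $Y$ is closed is at least $y_i(1-z')$. The consequences follow by conditioning on one block at a time. ∎

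## 3 The lower bound

We first build a gadget with a bad fractional solution. We then make that solution the unique LP optimum.

### 3.1 The gadget

Choose positive rationals $\varepsilon,w,R,h$ with
$$\alpha<R<\alpha+1,\qquad \varepsilon<\frac1{\alpha+1},\qquad \varepsilon+w<\frac2\alpha,\qquad h<\frac{2R}\alpha.$$
Let $N$ be a large integer such that $\varepsilon N$ is an integer and $wN$ is an even integer. Let $\xi>0$ be small.

The gadget is the shortest-path metric of the following graph. There are clients $j,j_1,j_2$, and an edge of length $\alpha$ joins $j$ to $j_1$. Each facility is a separate vertex with $y_i=1/N$.

| Facilities | Number | Edges at each facility |
|---|---|---|
| $Z$ | $N$ | length 1 to $j$ |
| $H_1$ | $(1-\varepsilon)N$ | length $\xi$ to $j_1$ |
| $T$ | $\varepsilon N$ | length $R$ to $j_1$, length $R-3\xi$ to $j_2$ |
| $H_2$ | $(1-\varepsilon-w)N$ | length $\xi$ to $j_2$ |
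| $T_2$ | $wN$ | length $R$ to $j_2$, length $R-4\xi$ to a new client $c_i$ (one for each $i\in T_2$) |
| $H(c_i)$, for each $i\in T_2$ | $N-1$ | length $h$ to $c_i$ |

The nearest unit volumes are
$$\mathcal F_j=Z,\quad \mathcal F_{j_1}=H_1\cup T,\quad \mathcal F_{j_2}=H_2\cup T\cup T_2,\quad \mathcal F_{c_i}=H(c_i)\cup\{i\}.$$

The clients $j_1,j_2,c_i$ are at pairwise distance at least $2R-4\xi$. For large $N$ and small $\xi$, this exceeds $\alpha$ times each of their fractional costs, and $d_{av}(j_1)<1=d_{av}(j)$. So they all become centers, and $j$ is deleted. For every $\gamma\ge1$, the bundles are $H_1$, $H_2\cup T$ and the sets $\mathcal F_{c_i}$. The facilities of $Z$ are unclaimed.

Every closest pair of centers consists of $j_2$ and some $c_i$. Hence $j_1$ and $j_2$ are both matched with bundles of volume 1, and all blocks are sampled independently. As $N\to\infty$ and $\xi\to0$, the expected cost of $j$ tends to
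$$1-\frac1e+\frac1e\Big[\alpha+\varepsilon\Big(\varepsilon R+(1-\varepsilon-w)\,2R+w\big(3R+e^{-w}(R+h)\big)\Big)\Big].$$
Letting $R$, $\varepsilon$, $\varepsilon+w$ and $h$ tend to their upper bounds gives
$$\rho(\alpha)=1+\frac1e\Big[\alpha+1-\frac1{\alpha+1}+w+\Big(1+\frac2\alpha\Big)we^{-w}\Big],\qquad w=\frac2\alpha-\frac1{\alpha+1}.$$

At $\alpha=4$ we have $w=0.3$ and $\rho(4)=\rho^*$. For $\alpha\ge4$, both $w$ and $2/\alpha$ have derivatives in $[-1/8,0]$. The derivative of the bracket is therefore at least $1-(2.5+0.3)/8>0$.

### 3.2 Proof of Theorem 1

Take $N$ copies of the gadget, very far apart. Let $k\ge N$ be the number of facilities in one copy, so that the total volume is $k$. Each copy has an even number of centers, so the matching stays inside the copies.

Let $D$ exceed the diameter. For every set $V$ of $N$ facilities, add a client at distance $D+\min\{\xi,d(v,V)\}$ from each old point $v$. The new clients are at distance $D$ from one another. This is a metric, and the first center deletes all the new clients.

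The fractional cost of the client for $V$ is $D+\xi(1-\operatorname{vol}(V))^+$. Since $\sum_iy_i\le k$, all these costs equal $D$ only when $y\equiv1/N$. The LP has finitely many vertices. So if we replicate the new clients often enough, $y\equiv 1/N$ is the unique optimum for them and the centers together. It also minimizes the cost of each client $j$.

Now replicate each $j$ a total of $M$ times. The LP optimum and the run of the algorithm do not change. Opening one facility of $Z$ in each copy shows that $\mathsf{OPT}\le NM+O(1)$ as $M\to\infty$. This proves the theorem for independent sampling.

For the exact-$k$ version, group together the $N$ copies of each indicator. The probabilities in a group sum to an integer. Dependent rounding that pairs variables within groups therefore rounds each group completely, independently of the others. Inside each gadget, the distribution is then that of independent sampling. ∎

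## 4 Outline of the proof of the upper bound

From now on $\alpha=4$ and $\gamma\ge4/3$. Fix a client $j$, let $E$ be its expected cost, and let $j_1$ be the center that deleted it (possibly $j$ itself). If $d_{av}(j)=0$, then a bundle of volume 1 lies at distance 0 from $j$. So we scale to $d_{av}(j)=1$. Then $d_{av}(j_1)\le1$ and $d_1:=d(j,j_1)\le4$.

Write $R=R_{j_1}$, $\mathcal U_1=\mathcal U_{j_1}$, $T=\mathcal F_{j_1}\setminus\mathcal U_1$ and $t_i=d(j_1,i)$. Define
$$\varepsilon=\operatorname{vol}(T),\quad u=\varepsilon R,\quad A=\sum_{i\in\mathcal U_1}y_it_i,\quad X=\sum_{i\in T}y_it_i,\quad G=\sum_{i\in T}y_i\Big(4-\frac{3t_i}R\Big)^+,$$
with $u=0$ if $\varepsilon=0$. We have $\varepsilon\le1/2$, $u\le X$ and $A+X\le1$.

If $\varepsilon>0$, then $\mathcal F_{j_1}$ contains a facility at distance at least $R$, so $B(j_1,R)\subseteq\mathcal U_1$. In that case $\max\{0,4\varepsilon-3X/R\}\le G\le\varepsilon$.

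We use the following constants, which come from tangent lines at the example of Section 3:
$$\nu=1+1.05e^{-0.3}=1.7778\ldots,\qquad \omega=0.135e^{-0.3}=0.1000\ldots,\qquad \sigma=1+\nu,$$
$$\beta=2+\frac\nu2+\omega=2.9889\ldots,\qquad \lambda=\beta-\frac{2\sigma}5=1.8777\ldots,\qquad \mu=\frac\sigma{25}=0.111114\ldots$$
They satisfy $\rho^*=1+(3+\lambda+5\mu)/e$.

The main step bounds the distance that $j$ travels beyond $d_1$ when both $\mathcal U_1$ and its own nearby facilities are closed. For $\varepsilon>0$, let
$$\Phi(Y)=\frac1R\,\mathbb E\big[(d(j,S)-d_1)^+\mid Y\text{ is closed}\big],$$
with $\Phi(Y)=0$ if $p(Y)=0$.

**Lemma 3.** *Let $\varepsilon>0$ and $Z\subseteq B(j,d_1)\setminus\mathcal U_1$. Then one of the following holds.*

- *(i) $\Phi(\mathcal U_1\cup Z)\le\psi+\dfrac{5A}{8R}$, where $\psi=\max\{\beta-\sigma G,\,7/3\}$.*
- *(ii) For some bundle $U$, the volume $z=\operatorname{vol}(Z\cap U)$ lies in $[1/4,1)$ and $\Phi(\mathcal U_1\cup Z)\le\dfrac7{4(1-z)}$.*

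*The same is true with $j$ replaced by $j_1$ and $d_1$ by 0.*

In alternative (ii) the distance may be larger, but $Z$ is less likely to be closed. We prove the lemma in Appendix A.

In Appendix B we apply it to $Z=\mathcal F_j\cap B(j,d_1)\setminus\mathcal U_1$, and distinguish two cases according to $m=\operatorname{vol}(Z)$.

1. $m\le1/6$. Here $j$ behaves much like $j_1$, and Appendix B.1 shows $E\le\beta<\rho^*$.
2. $m>1/6$. This is the bottleneck case. Appendix B.2 bounds $E$ by an optimization problem, and Appendix C shows that its value is at most $\rho^*$.

Together these prove Theorem 2.

## A Proof of Lemma 3

The proof does not use $d_{av}(j)$, so it also applies to $j_1$, and in this appendix we rescale to $R=1$. Let $Y_0=\mathcal U_1\cup Z$. We may assume $p(Y_0)>0$, since otherwise (i) holds. The function $\delta(v)=(d(j,v)-d_1)^+$ is 1-Lipschitz and vanishes on $Z\cup\{j_1\}$.

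Let $j_2$ be a center at distance 2 from $j_1$, and consider the first matched pair that contains $j_1$ or $j_2$. Its length is at most 2. After renaming $j_2$ if necessary, either $j_2$ is matched with $j_1$, or it is matched with a center $j_3\ne j_1$ with $d(j_2,j_3)\le2$. Write $\mathcal U_2,\mathcal U_3$ for their bundles. Note that $\delta(j_2)\le2$ and $R_{j_2},R_{j_3}\le1$.

**Lemma 4.** *The following rules hold for $Y\supseteq Y_0$, where the $\delta_i$ are any numbers with $\delta_i\ge\delta(i)$.*

- *(R1) Let $U$ be a bundle with $z=\operatorname{vol}(Y\cap U)$, and let $p(Y)>0$. If $\Phi(Y\cup U)\le\Lambda$ and $\Gamma=\sum_{i\in U\setminus Y}y_i(\Lambda-\delta_i)\ge0$, then $\Phi(Y)\le\Lambda-\Gamma/(1-z)$.*
- *(R2) Let $V$ be disjoint from $Y$, with volume $n$. Suppose $\Phi(Y\cup V)\le\Lambda$ and $\delta_i\le\Lambda$ on $V$. Then $\Phi(Y)\le\bar\delta+e^{-n}(\Lambda-\bar\delta)$, where $\bar\delta$ is the average of $\delta_i$ on $V$.*
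- *(R3) Suppose all of $Y\cap\mathcal U_c$ is outer, $\delta(c)\le D$, $\Phi(Y\cup\mathcal U_c)\le\Lambda$ and $\Lambda-D\ge R_c$. Then $\Phi(Y)\le(\Lambda+D)/2$.*
- *(R4) Suppose $\mathcal U_2\subseteq Y$ and $D\ge\max\{1,\delta(j_2)\}$. If $j_3$ exists, suppose also that either $\mathcal U_3\subseteq Y$ or all of $(Y\setminus Z)\cap\mathcal U_3$ is outer. Then $\Phi(Y)\le D+5/2$.*

*Proof.* We may assume $p(Y)>0$. For (R1), connect to the open facility of $U$ if there is one, and apply Lemma 2.

Rule (R2) is the standard estimate of [8]. Let $n(r)$ be the volume of $\{i\in V:\delta_i\le r\}$. By Lemma 2, $\Phi(Y)\le\int_0^\Lambda e^{-n(r)}dr$. By convexity, $e^{-n(r)}\le1-(1-e^{-n})n(r)/n$.

For (R3), apply (R1) with $\delta_i=D+d(c,i)$. By Lemma 1(2),
$$\Gamma\ge(\Lambda-D)\sum_{i\in\mathcal U_c\setminus Y}y_i\Big(1-\frac{d(c,i)}{R_c}\Big)\ge(\Lambda-D)\,\frac{1-z}2.$$

For (R4), two matched bundles are never both closed. So $j_3$ exists and some facility of $\mathcal U_3\setminus Y$ is open. If all of $Y\cap\mathcal U_3$ is outer, then $\Phi(Y)\le\delta(j_3)+1/2\le D+5/2$. Otherwise $Z$ contains a facility within $1/2$ of $j_3$, and Lemma 1(3) gives $\Phi(Y)\le7/2$. ∎

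Let $\kappa_c=d(c,Z)$, which is $\infty$ if $Z=\emptyset$. A center $c\ne j_1$ is *close* if $R_c\le4/3$ and $\kappa_c<4/3$.

Let $N=\{i\in T:t_i<4/3\}$. Since $\gamma\ge4/3$, each $i\in N$ is claimed by a center $c\ne j_1$ with $d(c,i)\le t_i$. This center has $\delta(c)\le2t_i$ and $R_c\le t_i$. In particular, if no center is close, then $N\cap Z=\emptyset$.

### A.1 Using the bundle of $j_2$

In this subsection assume $\kappa_{j_2}>1$. Put $\tau_i=d(j_2,i)/R_{j_2}\ge d(j_2,i)$, so that $\sum_{i\in\mathcal F_{j_2}}y_i\tau_i\le1/2$. Define
$$Q=\mathcal F_{j_2}\setminus(\mathcal U_2\setminus Z),\qquad b=\sum_{i\in Q}y_i\tau_i.$$
Every $i\in Q$ has $\tau_i\ge1$, so $\operatorname{vol}(Q)\le b$.

We consider two settings.

- If no center is close, let $D=2$ and $N_2=N\cap\mathcal U_2$.
- If $j_2$ is close, let $D=\kappa_{j_2}$ and $N_2=\emptyset$.

In both, let $G_2=\sum_{i\in N_2}y_i(4-3t_i)$, and let $a$ be the sum of $y_i\tau_i$ over $\mathcal U_2\setminus(Z\cup N_2)$. On $N_2$ we have $\tau_i\ge2-t_i\ge4-3t_i$. Hence $a+b\le1/2-G_2$.

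Suppose $Y\supseteq Y_0$ satisfies $Y\cap\mathcal U_2\subseteq Z$, and $\Phi(Y\cup\mathcal U_2)\le D+L$ with $L\ge1$. Apply (R1) to $\mathcal U_2$, with $\delta_i=t_i$ on $N_2$ and $\delta_i=D+\tau_i$ elsewhere. Lemma 1(2) gives $\Gamma\ge0$, and we obtain
$$\Phi(Y)\le D-G_2+a+L\operatorname{vol}(Q).\tag{1}$$

**Lemma 5.** *Let $f_1=\sum_{i\in Q\cap Y_0}y_i(1-3\tau_i/4)^+$. Then*
$$\Phi(Y_0)\le(D-2)+\beta-\sigma G_2+\tfrac52f_1.$$
*The facilities of $\mathcal U_1$ contribute at most $5A/8$ to the last term.*

*Proof.* Let $V=\{i\in Q\setminus Y_0:\tau_i<4/3\}$ have volume $n\le1/2$ and average $\tau\ge1$ (take $\tau=1$ if $V$ is empty). By Lemma 1(4) and (R4), $\Phi(Y_0\cup\mathcal U_2\cup V)\le D+5/2$. By (R2), inequality (1) holds for $Y_0$ with $L=\tau+e^{-n}(5/2-\tau)\le 5/2$.

Write $\operatorname{vol}(Q)=n+f_0+f_1$. Then $f_0\ge0$ and $n\tau+\frac43f_0\le b\le\frac12$. We claim that
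$$(n+f_0)L\le\nu\big(n\tau+\tfrac43f_0\big)+\omega.\tag{2}$$
The right side grows at least as fast in $\tau$ as the left, so take $\tau=1$. By linearity, it suffices to check the two extreme values of $f_0$.

- For $f_0=0$, (2) says that the concave function $\frac32ne^{-n}$ lies below its tangent at $n=0.3$.
- For $f_0=3/8$, the tangent at $n=1/8$ gives $\frac32(n+\frac38)e^{-n}\le0.67n+0.58\le(\nu-1)n+\frac\nu2+\omega-\frac38$.

So $a+L\operatorname{vol}(Q)\le\nu(1/2-G_2)+\omega+\frac52f_1$, and (1) gives the bound. Finally, $t_i\ge2-\tau_i$ and $\tau_i\ge1$ imply $\frac52(1-3\tau_i/4)^+\le\frac58t_i$. ∎

### A.2 The case where no center is close

If $N\subseteq\mathcal U_2$, then $G_2=G$ and $Z$ contributes nothing to $f_1$. Lemma 5 gives (i).

Otherwise, let $N\setminus\mathcal U_2$ have volume $n$ and average distance $t\in[1,4/3)$ from $j_1$. Then $G=G_2+n(4-3t)$. Some center $c\notin\{j_1,j_2\}$ claims a facility of this set with $t_i\le t$, so $\delta(c)\le2t$ and $R_c\le t$. Let $Y=Y_0\cup(N\setminus\mathcal U_2)$. All of $Y\cap\mathcal U_c$ is outer, by Lemma 1(4) and because $c$ is not close.

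We have $\Phi(Y\cup\mathcal U_2)\le t+9/4$. Indeed, if $c=j_3$, it is at most $2t+1/2$. Otherwise (R4) gives $\Phi(Y\cup\mathcal U_2\cup\mathcal U_c)\le9/2$, and we apply (R3).

Now (1) with $L=t+1/4$ gives
$$\Phi(Y)\le\tfrac{17}8+\tfrac t2-\big(t+\tfrac54\big)G_2.$$
The right side is at least $3/2$, so (R2) applies to $N\setminus\mathcal U_2$:
$$\Phi(Y_0)\le t+e^{-n}\Big(\tfrac{17}8-\tfrac t2-\big(t+\tfrac54\big)G_2\Big)\le t+\big(\tfrac{17}8-\tfrac t2\big)e^{-(2t-1)G}=:F(t,G).$$
The second inequality uses $(2t-1)(4-3t)\le1$ and $t+\frac54\ge(2t-1)(\frac{17}8-\frac t2)$, which hold on $[1,4/3]$.

The function $F$ is convex in each variable and decreasing in $G$. Let $G_*=(\beta-7/3)/\sigma>0.236$. Evaluating at $t=1$ and $t=4/3$ shows that $F(t,0)<2.8<\beta$ and $F(t,G_*)<2.32<7/3$. Hence $F\le\beta-\sigma G$ for $G\le G_*$, and $F\le7/3$ for $G\ge G_*$. This gives (i).

### A.3 The case $1<\kappa_{j_2}<4/3$

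Write $\kappa=\kappa_{j_2}$. The set $Q\cap Z$ has volume at most $1/(2\kappa)$, and $\tau_i\ge\kappa$ on it. By Lemma 5,
$$\Phi(Y_0)-\frac{5A}8\le\kappa+\frac5{4\kappa}-\frac{15}{16}+\beta-2<2.33,$$
where the last step follows from convexity in $\kappa$. This gives (i).

### A.4 The remaining cases

Two cases remain. In each we choose a center $c$ and a number $\Lambda\le7/2$ that bounds both $\Phi(Y_0)$ and $\Phi(Y_0\cup\mathcal U_c)$.

1. $\kappa_{j_2}\le1$. Take $c=j_2$ and $\Lambda=7/2$. Rule (R4) bounds $\Phi(Y_0\cup\mathcal U_2)$. If all of $Z\cap\mathcal U_2$ is outer, then the average of $\delta$ on $\mathcal U_2\setminus Z$ is at most $3/2$. Otherwise $\delta(j_2)\le1/2$, and the average is at most $7/2$ by Lemma 1(3). So (R1) bounds $\Phi(Y_0)$.
2. $j_2$ is not close, but another center $c$ is. Take $\Lambda=13/4$. Both bounds follow from (R4) with $D=2$, followed by (R3) for $\mathcal U_2$.

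Let $\kappa=\kappa_c$ and $z=\operatorname{vol}(Z\cap\mathcal U_c)$. We have $z<1$ because $p(Y_0)>0$. In both cases $\delta(c)\le\kappa$, $\Lambda-\kappa\ge R_c$ and $\Lambda+\kappa\le14/3$.

If $z\ge1/2$, then $\Phi(Y_0)\le7/2$ gives (ii). Otherwise apply (R1) with $\delta_i=\kappa+d(c,i)$. By Lemma 1(2),
$$\Gamma\ge\frac{\Lambda-\kappa}2-z(\Lambda-2\kappa)\ge0,$$
and therefore
$$(1-z)\,\Phi(Y_0)\le\frac\Lambda2+\kappa\Big(\frac12-2z\Big).$$
For $z\ge1/4$, the right side is at most $7/4$, which gives (ii). For $z\le1/4$, it is at most $\frac73(1-z)$, as the endpoints $z=0$ and $z=1/4$ show. This gives (i) and completes the proof of Lemma 3. ∎

## B Proof of the approximation ratio

We return to the scale $d_{av}(j)=1$. Let $g=1-e^{-\varepsilon}<0.4$.

**Lemma 6.** *If $\varepsilon>0$, then $u\psi\le\max\{\lambda X+\mu R,\ 2.34X\}$. If $\varepsilon\ge1/4$, then also $u(\psi-g)\le(2.35-g)X$.*

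*Proof.* Both claims are clear if $\psi=7/3$, so let $\psi=\beta-\sigma G$. Put $\eta=\varepsilon-G\ge0$. Then $X/R\ge\varepsilon+\eta/3$.

If $\eta\le0.1$, then $\eta(\varepsilon-0.225)\le0.1(\varepsilon-0.225)^+\le(\varepsilon-0.2)^2$. Since $0.225\sigma<\lambda/3$,
$$\varepsilon\psi=\lambda\varepsilon+\mu+\sigma\big(\varepsilon\eta-(\varepsilon-0.2)^2\big)\le\lambda(\varepsilon+\eta/3)+\mu.$$
If $\eta\ge0.1$, then
$$\varepsilon\psi-2.34(\varepsilon+\eta/3)\le G(0.649-\sigma G)-\eta(0.131+\sigma G)\le G(0.372-\sigma G)-0.0131<0.$$
This proves the first claim.

The second claim holds when $u\le3X/4$, because $\frac34(\beta-g)\le2.35-g$. For $3X/4\le u\le X$, we have $u(\psi-g)\le(\beta-g)u-\sigma\varepsilon(4u-3X)$. This bound is linear in $u$. We have just checked it at $u=3X/4$, and at $u=X$ we use $\beta-\sigma/4<2.35$. ∎

Split $\mathcal F_j\cap B(j,d_1)$ into the part $O$ inside $\mathcal U_1$ and the part $Z$ outside it, and let $m=\operatorname{vol}(Z)$. With $s_i=d(j,i)$, define
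$$\Delta=\sum_{i\in Z}y_i(d_1-s_i),\qquad q=\sum_{i\in O}y_i(d_1-s_i),\qquad W=\sum_{i\in\mathcal F_j}y_i(s_i-d_1)^+.$$
Since $d_{av}(j)=1$ and $|s_i-d_1|\le t_i$,
$$d_1+W=1+\Delta+q,\qquad \sum_{i\in\mathcal U_1}y_i(s_i-d_1)^+\le A-q.\tag{3}$$

If $\varepsilon>0$, then every facility of $Z$ has $R\le t_i\le d_1+s_i$. Also, $T$ is a volume $\varepsilon$ outside $\mathcal U_1$ of least total distance to $j_1$, and $\operatorname{vol}(\mathcal F_j\setminus\mathcal U_1)\ge\varepsilon$. When $m\le\varepsilon$, compare $T$ with a volume $\varepsilon$ of $\mathcal F_j\setminus\mathcal U_1$ that contains $Z$. These two observations give
$$R\le2d_1-\Delta/m\quad(\text{if }\varepsilon,m>0),\qquad X\le2\varepsilon d_1-\Delta+W\quad(\text{if }m\le\varepsilon).\tag{4}$$

**Lemma 7.** *Let $z$ be 0 or the volume of $Z\cap U$ for some bundle $U$, and let $P=(1-z)e^{z-m}$. Then $p(Z)\le P$ and*
$$\mathbb E\min\{d(j,S),d_1\}\le d_1-\frac{1-P}m\Delta-Pq,$$
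*where the middle term is 0 if $m=0$.*

*Proof.* The first claim follows from Lemma 2. For $r<d_1$, let $o,z',w'$ be the volumes of $O$, $Z\cap U$ and $Z\setminus U$ inside $B(j,r)$, taking $U=\emptyset$ if $z=0$. By Lemma 2,
$$p(B(j,r))\le(1-o)(1-z')e^{-w'}\le(1-z')e^{-w'}-Po.$$

For $m>0$, we claim $(1-z')e^{-w'}\le1-(1-P)(z'+w')/m$. The left side is convex in each variable, so it suffices to check the corners of $[0,z]\times[0,w]$, where $w=m-z$. Equality holds at $(0,0)$ and $(z,w)$. The other corners arise only if $w>0$, and follow from
$$1-P=1-e^{-w}+ze^{-w}\le m\,\frac{1-e^{-w}}w\le m.$$
Integrating over $r\in[0,d_1]$ proves the lemma. ∎

### B.1 The case $m\le1/6$

Let $K_1=A+u\psi+5\varepsilon A/8$. We first show that
$$\mathbb E(d(j,S)-d_1)^+\le K_1-q-g(u-W).\tag{5}$$

By (3), the outcomes in which $\mathcal U_1$ is open contribute at most $A-q$. This proves (5) if $\varepsilon=0$. The other outcomes contribute $\int_0^\infty p(\mathcal U_1\cup B(j,d_1+r))\,dr$, which we split at $r=R$.

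- Let $v(r)=\operatorname{vol}(\mathcal F_j\setminus B(j,d_1+r))$. By Lemma 2 and convexity, the integrand is at most $\varepsilon e^{-(\varepsilon-v(r))^+}\le\varepsilon-g(\varepsilon-v(r))$. So the range $r\le R$ contributes at most $u-g(u-W)$.
- The integrand is also at most $p(\mathcal U_1\cup B(j_1,r))$, which equals $\varepsilon$ for $r\le R$. Apply Lemma 3 to $j_1$ and the empty set, for which (ii) is impossible. It shows that the range $r\ge R$ contributes at most $u\psi+5\varepsilon A/8-u$.

This proves (5). There are now two sub-cases.

**1. $\varepsilon\le1/4$.** Let $\kappa=\beta-2-5\varepsilon/8\in[0.8,1]$. Since $A\le1-u$ and $\psi\le\beta$, we have $K_1\le1+5\varepsilon/8+(1+\kappa)u$. Using only the facilities of $O$ gives $\mathbb E\min\{d(j,S),d_1\}\le d_1-q$. Hence
$$E\le d_1-2q+1+\tfrac58\varepsilon+(1+\kappa)W+(\kappa+e^{-\varepsilon})(u-W).$$
By (4), $u-W\le2\varepsilon(d_1-3\Delta)$: use the first inequality there if $m>0$, and the second if $m=0$. Also $d_1\ge3\Delta$, and $2\varepsilon(\kappa+e^{-\varepsilon})\le\kappa/2+0.39\le\kappa$. With (3), we get
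$$E\le2+\Delta-q+\tfrac58\varepsilon+\kappa(1+q-2\Delta)\le\beta.$$

**2. $\varepsilon\ge1/4$.** Let $\kappa=0.35+e^{-\varepsilon}-5\varepsilon/8\in[0,1]$. Lemma 6 and $A\le1-X$ give $K_1-gu\le1+5\varepsilon/8+\kappa X$. By (3) and (4), $X\le2\varepsilon(1+q)+W/2$.

Lemma 7 with $z=0$ gives $\mathbb E\min\{d(j,S),d_1\}\le d_1-0.92\Delta-0.84q$. We add (5) and use (3). The coefficient of $W$ is then negative, so
$$E\le2+\tfrac58\varepsilon+2\varepsilon\kappa(1+q)+0.08\Delta-0.84q.$$
Here
$$\tfrac58\varepsilon+2\varepsilon\kappa=2\varepsilon e^{-\varepsilon}+1.325\varepsilon-1.25\varepsilon^2\le0.96,$$
and so $2\varepsilon\kappa\le0.81$. Finally, $\Delta\le d_1/6$ and (3) give $\Delta\le(1+q)/5$. Thus $E<2.98<\beta$.

### B.2 The case $m>1/6$

First let $\varepsilon>0$. Let $\bar\Phi\ge7/4$ be the bound given by Lemma 3. Take $z=0$ in alternative (i), and let $P=(1-z)e^{z-m}$.

The distance $d(j,S)$ exceeds $d_1$ only if $Z$ is closed. Given this event, $\mathcal U_1$ is closed with probability at most $\varepsilon$, by Lemma 2. If it is open, its facility is chosen in proportion to $y$, and the expected excess is at most $R/2\le R\bar\Phi$. So raising the probability that $\mathcal U_1$ is closed to $\varepsilon$ can only increase our estimate. By (3),
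$$\mathbb E(d(j,S)-d_1)^+\le P(A-q+u\bar\Phi).$$
For $\varepsilon=0$, the same bound holds with $z=0$ and $u\bar\Phi=0$.

Let $s=d_1-\Delta/m$ be the average distance from $j$ to $Z$. By (4), $R\le d_1+s$ when $\varepsilon>0$. In alternative (i), Lemma 6 and $A+X\le1$ give
$$A+u\bar\Phi\le\max\{\lambda+\mu(d_1+s),\ 2.34\},$$
and this also holds when $\varepsilon=0$. In alternative (ii), we have $A-q+u\bar\Phi\le(1-q)\bar\Phi$.

By (3), $q\ge(ms+(1-m)d_1-1)^+$. Adding the bound of Lemma 7, we find that $E$ is at most the value of the following problem.

**PROBLEM (1)**
$$\max\ (1-P)s+P\Big(d_1+K-\theta\big(ms+(1-m)d_1-1\big)^+\Big),\qquad P=(1-z)e^{z-m},$$
subject to $0\le s\le d_1\le4$, $\ 1/6\le m\le1$, and one of the following:

- (a) $z=0$, $\ K=\lambda+\mu(d_1+s)$, $\ \theta=2$;
- (b) $z=0$, $\ K=2.34$, $\ \theta=2$;
- (c) $1/4\le z\le m$, $\ z<1$, $\ K=\dfrac7{4(1-z)}$, $\ \theta=1+K$.

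## C Solving the optimization problem

We show that Problem (1) has value at most $\rho^*$. Fix $m$ and $z$, and consider the line $ms+(1-m)d_1=1$.

Below this line, the objective increases in both $s$ and $d_1$. Above it, the objective does not increase in $s$:

- For (a) and (b), this follows from $e^m\le1-\mu+2m$. That inequality holds at $m=1/6$ and $m=1$, and hence in between.
- For (c), it follows from $1-P\le m$ and $P\theta=e^{z-m}(11/4-z)\ge2.5e^{-3/4}>1$.

So the maximum is attained on the line, or above it with $s=0$. The objective is linear on each of these segments, which leaves four points $(s,d_1)$.

**1. The point $(4-3/m,\,4)$, for $m\ge3/4$.** The value is $f(m)=4-3/m+P(K+3/m)$.

For (a), we use $\mu>1/9$ and $\lambda+8\mu<2.77$ to obtain
$$e^mf'(m)=\frac{3(e^m-1-m)}{m^2}+\frac{3\mu}m+\frac{3\mu}{m^2}-\lambda-8\mu\ \ge\ \frac32+\frac m2+\frac{m^2}8+\frac1{3m}+\frac1{3m^2}-2.77.$$
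The last expression decreases on $(0,1]$ and is positive at $m=1$. Hence
$$f(m)\le f(1)=1+\frac{3+\lambda+5\mu}e=\rho^*.$$

For (b), $e^mf'(m)\le3(e-2)-2.34<0$. So $f(m)\le f(3/4)=6.34e^{-3/4}<2.995$.

For (c), the inequality $1+x\le e^x$ with $x=7m/12-z$ gives
$$f(m)\le4-\frac{3(1-e^{-5m/12})}m\le1+3e^{-5/12}<2.98.$$

**2. The point $(0,4)$, for $m\le3/4$.** The value is $P(4+K-\theta(3-4m))$. It increases in $m$, because $4+K\le4\theta$. At $m=3/4$ the point coincides with point 1.

**3. The point $(0,\,1/(1-m))$, for $m\le3/4$.** The value is a positive combination of $e^{-m}$ and $e^{-m}/(1-m)$, so it is convex in $m$. At $m=3/4$ we again have point 1. For (a) and (b), the other endpoint is $m=1/6$, where the value is at most $3.54e^{-1/6}<2.997$. For (c), it is $m=z$, where the value is $11/4$.

**4. The point $(1,1)$.** The value is $1+PK\le1+\max\{2.34e^{-1/6},\,7/4\}<2.99$.

Thus $E\le\rho^*$ in every case, which completes the proof of Theorem 2. ∎
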